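\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gap}{\mathrm{gap}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Distributed Backpressure Control of High-SINR Networks with a Long-Run Backlog Bound Independent of the Update Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xi and Yeh proved that the Maximum Differential Backlog (MDB) policy stays throughput optimal in high-SINR CDMA networks when the powers are computed by a distributed iteration. Their theorem assumes exact convergence between synchronized queue samples, and i.i.d.\ arrivals with finite second moments. We strengthen it in two ways. First, for the same arrivals, we give an algorithm that takes one projected gradient step every $D$ slots and allows its control messages $D$ slots to arrive, while routing uses the current backlogs of neighbors. For every $D$, every load margin and any chosen $\delta\in(0,1]$, its long-run mean backlog is at most $1+\delta$ times the standard bound for centralized, instantaneous MDB. The update time affects only a transient of polynomial length. By contrast, holding the exact MDB optimum for $D$ slots can produce a backlog proportional to $D$. Second, we show that a plain gradient step per round is throughput optimal with unsynchronized samples, with unbounded but uniformly tight waits for the next round, and with stationary ergodic arrivals that have only a finite mean. For fixed routes with a known lower bound on the flow rates, the first algorithm extends to exact Shannon rates and to all loads that can be carried with a margin without time sharing.
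\end{abstract}

\section{Introduction}

A multi-hop wireless network must choose routes and transmission powers without knowing its traffic in advance, and each choice of power affects other links through interference. The Maximum Differential Backlog (MDB), or backpressure, policy of Tassiulas and Ephremides~\cite{TE92} makes these choices by maximizing a backlog-weighted sum of link rates in every slot. It stabilizes the network at all loads inside the stability region. If the load has margin $\varepsilon$, the mean backlog is at most $\beta/\varepsilon$, where $\beta$ is an explicit second-moment constant~\cite{NMR05}.

These guarantees presuppose that a network-wide optimization is solved instantly. A distributed solver needs many iterations, and each iteration waits for messages to cross the network. Xi and Yeh~\cite{XY06} studied this problem for CDMA networks in the high-SINR regime. They designed node-based gradient algorithms and proved that a finite convergence time costs no throughput. Their theorem assumes that the iteration reaches the exact optimum before the queues are sampled again, that all nodes sample simultaneously, and that arrivals are i.i.d.\ with finite second moments. It states no backlog bound, and asynchronous sampling is left open.

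One line of research shows that throughput survives other imperfections. These include randomized improvement steps~\cite{Tas98}, delayed or infrequent queue information~\cite{ESP05}, and a single query per slot to an iterative solver~\cite{SS14}. For CDMA networks, Giannoulis et al.~\cite{GTT06} use one power update per slot. The backlog guarantees are less robust. If the MDB solution is refreshed every $D$ slots, the usual bound is of order $D/\varepsilon$, and this dependence underlies the known tradeoffs between complexity and delay~\cite{NMR02,SK02,YPC08}. For switches, several low-complexity policies are known to match the exact policy in the limit $\varepsilon\to0$~\cite{JM20}. A second line of research treats nonconvex SINR models by randomized search~\cite{LML12,CP13}. It reaches larger rate regions than we do, and its guarantees concern throughput.

In this paper, we show that in the model of~\cite{XY06} slow power control need not worsen the long-run backlog bound. Our main result, Theorem~\ref{thm:backlog}, concerns an algorithm that takes one gradient step per round of $D$ slots, using measurements that are a full round old. Routing, which is a local operation, uses current backlogs. For i.i.d.\ arrivals with finite second moments, we prove
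\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\,[\text{total backlog in slot }t]\le\frac{(1+\delta)\beta}{\varepsilon}
\]
for all $D$, all $\varepsilon$ and all cross gains. Here $\delta\in(0,1]$ is a design parameter. The algorithm is time-invariant, and it knows neither $\varepsilon$, nor the arrival statistics, nor the horizon. The price of a large $D$ is a transient whose length is polynomial in $D$ and in the network size.

Our second result, Theorem~\ref{thm:async}, weakens the hypotheses of~\cite{XY06} instead. For a simpler algorithm, it proves throughput optimality without exact convergence, synchronized samples, bounded delays, independence or second moments. It needs only a law of large numbers for the arrivals and a tightness condition on the waits between rounds. Theorem~\ref{thm:shannon} carries the first result over to exact Shannon rates when routes are fixed, flow rates have a known lower bound, and the load needs no time sharing.

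Several ingredients come from earlier work. We compare the powers with one fixed allocation that carries the load, rather than with the moving MDB optimum. This use of regret inside a drift argument appears in~\cite{YNW17,SV24,DH24}, with step sizes that are tuned to the horizon or decrease over time. Our step direction is an optimistic gradient~\cite{CYL12,RS13}, which is a known remedy for delayed feedback~\cite{FOC21}. A related proximal correction of backpressure is used in~\cite{YN17}. What we add is a scaling rule under which the forecast errors depend only on backlog \emph{increments}, together with a proof that the resulting loss is an arbitrarily small fraction of $\beta$, uniformly in $\varepsilon$ and $D$. The proof of Theorem~\ref{thm:async} follows the fluid-scale reasoning familiar from~\cite{DP00}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:alg} presents the algorithms and their deterministic properties, and Section~\ref{sec:main} analyzes the queues. Section~\ref{sec:example} gives an example in which holding the exact optimum is worse than our algorithm by a factor of order $D$.

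\section{Network Model and Throughput Optimal Control}\label{sec:model}

\subsection{Stochastic Multi-hop CDMA Networks}

The network is a directed graph $({\cal N},{\cal E})$ with $L$ links and no isolated nodes. Let ${\cal O}(i)$ and ${\cal I}(i)$ be the sets of links leaving and entering node $i$, and let $\deg(i)=|{\cal O}(i)|+|{\cal I}(i)|$. For vectors, $|\cdot|$ is the $L^1$ norm and $\|\cdot\|$ is the Euclidean norm.

A power vector $\bs P\ge\bs0$ is feasible if $\sum_{l\in{\cal O}(i)}P_l\le\hat P_i$ for all $i$. As in~\cite{XY06}, link $l=(i,j)$ has
\[
SINR_l=\frac{Kh_{ij}P_l}{IN_l},\qquad IN_l=N_j+\sum_{m\in{\cal E}}G_{lm}P_m .
\]
Here $K$ is the processing gain, $N_j>0$ is the noise power, and the path gains $h_{ij}\ge0$ are positive on links. We have $G_{ll}=0$. If $m$ is another link of node $i$, then $G_{lm}=\theta_ih_{ij}$ with $\theta_i\in[0,1]$. If $m$ leaves a node $i'\ne i$, then $G_{lm}=h_{i'j}$. The high-SINR rate region is
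\[
{\cal C}=\{\bs R\ge\bs0:\ R_l\le\log SINR_l(\bs P)\ \text{for all $l$, for some feasible }\bs P\},
\]
which we assume to be nonempty. This is the convex region on which the analysis in~\cite{XY06} rests. It is contained in the Shannon rate region. Put
\[
\bar R=\max\Big\{1,\ \max_{(i,j)\in{\cal E}}\log\big(1+Kh_{ij}\hat P_i/N_j\big)\Big\}.
\]
The rate $\mu_l$ that link $l$ actually delivers may be any function of the powers with
\begin{equation}\label{eq:mu}
(\log SINR_l)^+\le\mu_l\le\bar R .
\end{equation}
In particular, it may be the Shannon rate $\log(1+SINR_l)$. We write $\mu_l[t]$ for its average over slot $t$.

Each traffic type $k$ has a set of destinations. Node $i$ holds $U_i^k[t]$ bits of type $k$ at the start of slot $t$, and receives $B_i^k[t]\ge0$ new bits during the slot. Both quantities are zero at the destinations of $k$. The initial state is deterministic. Each link divides at most $\mu_l[t]$ among the types. Let $O_i^k[t]$ and $I_i^k[t]$ be the total rates offered to type $k$ on the links leaving and entering $i$. We assume only that
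\begin{equation}\label{eq:queue}
\big(U_i^k[t]-O_i^k[t]+B_i^k[t]\big)^+\le U_i^k[t+1]\le\big(U_i^k[t]-O_i^k[t]\big)^++I_i^k[t]+B_i^k[t].
\end{equation}
This allows bits to be forwarded in the slot in which they arrive, as in~\cite{XY06}, or only afterwards. The net service vector is $\tilde{\bs R}[t]=\bs O[t]-\bs I[t]$.

\subsection{Stability Region and the MDB Policy}

\begin{definition}[\cite{NMR05}]\label{def:stable}
The network is \emph{stable} if $\limsup_{T\to\infty}\frac1T\sum_{t<T}\Prob(|\bs U[t]|>\xi)\to0$ as $\xi\to\infty$.
\end{definition}

\begin{definition}\label{def:margin}
An arrival rate vector $\bs a$ has \emph{margin} $\varepsilon>0$ if there are flows $f_l^k\ge0$ with $(\sum_kf_l^k)_{l\in{\cal E}}\in{\cal C}$ and
\[
a_i^k+\varepsilon\le\sum_{l\in{\cal O}(i)}f_l^k-\sum_{l\in{\cal I}(i)}f_l^k
\]
whenever $i$ is not a destination of $k$.
\end{definition}

Every interior point of the stability region associated with ${\cal C}$ has a positive margin~\cite{NMR05}. A policy that stabilizes all loads with a positive margin is called \emph{throughput optimal}. As in~\cite{XY06}, the term is relative to ${\cal C}$.

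For a queue state $\bs u$, the differential backlog of $l=(i,j)$ is
\[
b_l(\bs u)=\max_k\,(u_i^k-u_j^k)^+ .
\]
We write $\bs b[t]=\bs b(\bs U[t])$, and note that $|\bs b(\bs u)|\le L\|\bs u\|$. Under \emph{MDB routing}, a link offers its whole rate to a maximizing type if $b_l>0$, and carries no data otherwise. The centralized MDB policy also maximizes $\bs b[t]\cdot\bs R$ over ${\cal C}$ in every slot. Define
\[
\beta[t]=\frac12\sum_i\Big[\big(\bar R|{\cal O}(i)|\big)^2+\Big(\bar R|{\cal I}(i)|+\sum_kB_i^k[t]\Big)^2\Big].
\]
For i.i.d.\ arrivals, let $\beta=\E\beta[t]$, so that $\beta\ge L\bar R^2\ge1$. The standard drift argument~\cite{NMR05}, recalled in Lemma~\ref{lem:drift} below, bounds the long-run mean of $|\bs U[t]|$ under the centralized policy by $\beta/\varepsilon$. This bound is our benchmark.

\section{Distributed Maximum Differential Backlog Control}\label{sec:alg}

\subsection{Power Variables}

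For $l=(i,j)$, let $z_l=\log(Kh_{ij}P_l/N_j)$ and $r_l(\bs z)=\log SINR_l$. Let ${\cal Z}$ be the set of $\bs z\ge\bs0$ whose powers are feasible. It is a product of compact convex sets, one for each node, and it lies in $[0,\bar R]^L$. Since $r_l\le z_l$, every point of ${\cal C}$ is dominated by $\bs r(\bs z)$ for some $\bs z\in{\cal Z}$.

\begin{definition}
A pair $({\cal Z},\bs r)$ is \emph{admissible with constant} $\Delta\ge1$ if ${\cal Z}$ is compact and convex with diameter at most $\Delta$, and each $r_l$ is concave and twice continuously differentiable, with $\|\nabla r_l\|\le\sqrt2$ and $\|\nabla^2r_l\|\le1$ on ${\cal Z}$.
\end{definition}

The CDMA pair is admissible with $\Delta^2=L\bar R^2$. To see this, put $q_m=G_{lm}P_m/IN_l$, so that $\bs q\ge\bs0$, $|\bs q|\le1$ and $q_l=0$. The gradient of $r_l$ is the $l$th unit vector minus $\bs q$. Moreover, $-\nabla^2r_l=\mathrm{diag}(\bs q)-\bs q\bs q'$, which lies between zero and the identity. The concavity is well known~\cite{Chi05}.

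For weights $\bs w\ge\bs0$, define
\[
F_{\bs w}(\bs z)=\bs w\cdot\bs r(\bs z),\qquad \gap(\bs w,\bs z)=\sup_{\cal Z}F_{\bs w}-F_{\bs w}(\bs z).
\]

\subsection{Distributed Power Control Algorithms}

Gradients are obtained with the message protocol of~\cite{XY06}. Each node $j$ announces $Msg(j)=\sum_{l\in{\cal I}(j)}w_l/IN_l$. For $m\in{\cal O}(i)$,
\[
\frac{\partial F_{\bs w}}{\partial z_m}=w_m-P_m\Big[\sum_jh_{ij}Msg(j)-\sum_{l=(i,j)\in{\cal O}(i)}(h_{ij}-G_{lm})\frac{w_l}{IN_l}\Big],
\]
and the last sum involves only the links of node $i$. We let node $j$ also announce $\sum_{l\in{\cal I}(j)}w_l$, so that every node learns $|\bs w|$. The Euclidean projection $[\cdot]_{\cal Z}$ splits into one projection per node. Time is divided into rounds, with one exchange of messages and one step per round.

\subsubsection{Gradient Ascent Algorithm (GA)}
Given the weights $\bs w_n$ of round $n$, set
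\[
\bs z_{n+1}=\big[\bs z_n+\nabla F_{\bs w_n}(\bs z_n)/|\bs w_n|\big]_{\cal Z},
\]
with $\bs z_{n+1}=\bs z_n$ if $\bs w_n=\bs0$. Each node switches to its new powers at any time after it has received the messages. The next round begins after all nodes have switched. Rounds may have different lengths.

\subsubsection{Predictive Gradient Algorithm (PG)}
Fix an integer $D\ge1$ and $\delta\in(0,1]$. Round $n$ consists of slots $nD,\dots,(n+1)D-1$, and the powers $\bs z_n$ are used throughout it. Let
\[
\bs w_n=\frac1D\sum_{t=nD}^{(n+1)D-1}\bs b[t],\qquad \bs g_n=\nabla F_{\bs w_n}(\bs z_n).
\]
The messages for $\bs g_n$ and $|\bs w_n|$ travel during round $n+1$, and they first affect the powers in round $n+2$. With $M_*=2^{13}D^2L^2/\delta$, the update is
\begin{align}
m_n&=\max\{|\bs w_{n-2}|,|\bs w_{n-3}|,|\bs w_{n-4}|\},\nonumber\\
M_n&=\max\{M_{n-1}-\delta,\ M_*+6m_n\},\label{eq:M}\\
\bs z_n&=\big[\bs z_{n-1}+(3\bs g_{n-2}-2\bs g_{n-3})/M_n\big]_{\cal Z}.\label{eq:PG}
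\end{align}
The starting point $\bs z_0\in{\cal Z}$ is arbitrary. For $n<0$ we set $\bs w_n=\bs g_n=\bs0$, $\bs z_n=\bs z_0$ and $M_n=M_*$.

The directions used up to round $n$ add up to $\bs g_0+\dots+\bs g_{n-2}+2\bs g_{n-2}$. Thus the latest known gradient stands in for the two missing ones, and the error is corrected when they arrive. The scaling $M_n$ rises at once with the backlog but falls by at most $\delta$ per round, which limits its total variation.

\subsection{Properties of the Algorithms}

\begin{lemma}\label{lem:GA}
GA has the following two properties.
\begin{itemize}
\item[(P1)] $F_{\bs w_n}(\bs z_{n+1})\ge F_{\bs w_n}(\bs z_n)$, and $\bs w_n\cdot\bs\mu[t]\ge F_{\bs w_n}(\bs z_n)$ in every slot $t$ of round $n$.
\item[(P2)] For each $\alpha>0$ there is a constant $\eta>0$ such that $\gap(\bs w_n,\bs z_n)>\alpha|\bs w_n|$ implies $F_{\bs w_n}(\bs z_{n+1})\ge F_{\bs w_n}(\bs z_n)+\eta|\bs w_n|$.
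\end{itemize}
\end{lemma}

\begin{IEEEproof}
Drop the index $n$ and assume $\bs w\ne\bs0$. The Hessian bound gives
\[
F_{\bs w}(\bs x)-F_{\bs w}(\bs z)\ge S(\bs x):=\nabla F_{\bs w}(\bs z)\cdot(\bs x-\bs z)-\tfrac12|\bs w|\,\|\bs x-\bs z\|^2 .
\]
The function $S$ is a sum of one term per node. Each term vanishes at the node's old powers and is maximized by its new powers. Hence $S\ge0$ whichever nodes have switched, and (P1) follows from~\eqref{eq:mu}.

Next, move a fraction $s$ of the way from $\bs z$ to a maximizer of $F_{\bs w}$. By concavity, $\max S\ge s\,\gap(\bs w,\bs z)-s^2\Delta^2|\bs w|/2$. The choice $s=\min\{1,\alpha/\Delta^2\}$ gives (P2) with $\eta=s\alpha/2$.
\end{IEEEproof}

PG need not increase the objective at each step. Its guarantee is cumulative.

\begin{theorem}\label{thm:regret}
Let $({\cal Z},\bs r)$ be admissible with constant $\Delta$, and run \eqref{eq:M}--\eqref{eq:PG} on any sequence of weights $\bs w_n\ge\bs0$. Put $v_n=\max_{n-2\le p\le n}|\bs w_p-\bs w_{n-3}|$. Then, for all $\bs z^*\in{\cal Z}$ and $\bar n\ge1$,
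\begin{equation}\label{eq:regret}
\sum_{n=0}^{\bar n-1}\big[F_{\bs w_n}(\bs z^*)-F_{\bs w_n}(\bs z_n)\big]\le\frac{\Delta^2}2(M_*+\delta\bar n)+\frac{16}{M_*}\sum_{n=0}^{\bar n-1}v_n^2+9\Delta^2\max_{n<\bar n}|\bs w_n| .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:regret}. The size of the weights enters \eqref{eq:regret} only once, through the maximum. The terms that accumulate over rounds involve only $\delta$ and the changes of the weights, and these do not grow with the backlog.

\section{Backlog and Throughput of the Iterative Policies}\label{sec:main}

\subsection{Lyapunov Drift}

By \eqref{eq:queue}, the queues of node $i$ change in slot $t$ by a total of at most $\zeta_i[t]=\bar R\deg(i)+\sum_kB_i^k[t]$. Let $\zeta[t]=\sum_i\deg(i)\zeta_i[t]$. Then
\begin{equation}\label{eq:zeta}
|\bs U[t+1]-\bs U[t]|\le\zeta[t],\qquad|\bs b[t+1]-\bs b[t]|\le\zeta[t],\qquad\beta[t]\le\zeta[t]^2\le16L^2\beta[t].
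\end{equation}
The last inequality follows from the Cauchy--Schwarz inequality, since $\sum_i\deg(i)^2\le4L^2$ and $\sum_i\zeta_i[t]^2\le4\beta[t]$. We also use two standard facts.

\begin{lemma}\label{lem:drift}
Under any policy,
\begin{equation}\label{eq:drift}
\tfrac12\|\bs U[t+1]\|^2-\tfrac12\|\bs U[t]\|^2\le\bs U[t]\cdot(\bs B[t]-\tilde{\bs R}[t])+\beta[t].
\end{equation}
If $\bs a$ has margin $\varepsilon$, there is a single $\bs z^*\in{\cal Z}$ such that, for every queue state $\bs u$,
\begin{equation}\label{eq:comp}
\bs u\cdot\bs a+\varepsilon|\bs u|\le F_{\bs b(\bs u)}(\bs z^*).
\end{equation}
\end{lemma}

\begin{IEEEproof}
For nonnegative numbers,
\begin{equation}\label{eq:square}
\big((U-O)^++I+B\big)^2\le U^2+2U(B+I-O)+O^2+(I+B)^2 .
\end{equation}
Summing over the queues gives \eqref{eq:drift}. For \eqref{eq:comp}, take the flows of Definition~\ref{def:margin} and choose $\bs z^*$ with $r_l(\bs z^*)\ge\sum_kf_l^k$ for all $l$. Then
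\[
\bs u\cdot\bs a+\varepsilon|\bs u|\le\sum_{l=(i,j)}\sum_kf_l^k(u_i^k-u_j^k)\le\bs b(\bs u)\cdot\bs r(\bs z^*).
\]
\end{IEEEproof}

\subsection{A Backlog Bound Independent of the Update Time}

We can now state the main result.

\begin{theorem}\label{thm:backlog}
Let the vectors $\bs B[t]$ be i.i.d.\ with finite second moments, and let their mean $\bs a$ have margin $\varepsilon$. Use MDB routing with current backlogs, and choose the powers by PG with any $D\ge1$ and $\delta\in(0,1]$. Then, from every initial queue state,
\begin{equation}\label{eq:main}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E|\bs U[t]|\le\frac{(1+\delta)\beta}{\varepsilon}.
\end{equation}
In particular, the policy is throughput optimal. Moreover, let $T_0=D^3L^3\bar R^2/\delta$. If $\bs U[0]=\bs0$ and $T\ge T_0$ is a multiple of $D$, then
\begin{equation}\label{eq:finite}
\frac1T\sum_{t<T}\E|\bs U[t]|\le\frac\beta\varepsilon\Big(1+\delta+C_0\sqrt{T_0/T}\Big),
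\end{equation}
where $C_0$ is an absolute constant.
\end{theorem}

The proof inserts \eqref{eq:regret} into the drift inequality. This leaves a term linear in the peak backlog. The same inequality controls the square of the peak backlog, so that term is only of order $\sqrt T$.

\begin{IEEEproof}
First let $\bs U[0]=\bs0$ and $T=\bar nD\ge T_0$. Under MDB routing, $\bs U[t]\cdot\tilde{\bs R}[t]=\bs b[t]\cdot\bs\mu[t]\ge F_{\bs b[t]}(\bs z_n)$ in each slot of round $n$. Lemma~\ref{lem:drift} therefore gives
\begin{equation}\label{eq:slot}
\tfrac12\|\bs U[t+1]\|^2-\tfrac12\|\bs U[t]\|^2+\varepsilon|\bs U[t]|\le\beta[t]+\bs U[t]\cdot(\bs B[t]-\bs a)+F_{\bs b[t]}(\bs z^*)-F_{\bs b[t]}(\bs z_n).
\end{equation}
Over round $n$, the last two terms add up to exactly $D[F_{\bs w_n}(\bs z^*)-F_{\bs w_n}(\bs z_n)]$. Define
\[
X=DL\bar R+\max_{n\le\bar n}\|\bs U[nD]\|,\qquad Q_t=\sum_{s<t}\bs U[s]\cdot(\bs B[s]-\bs a).
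\]
At most $L\bar R$ bits leave the queues in one slot. Comparing each slot with the end of its round, we get $\|\bs U[t]\|\le X$ for $t\le T$. Hence $|\bs w_n|\le LX$ for $n<\bar n$. Sum \eqref{eq:slot} and apply Theorem~\ref{thm:regret} with $\Delta^2=L\bar R^2$. For every $n\le\bar n$,
\begin{equation}\label{eq:sum}
\tfrac12\|\bs U[nD]\|^2+\varepsilon\sum_{t<nD}|\bs U[t]|\le A+Q_{nD}+cX,
\end{equation}
where $c=9DL^2\bar R^2$ and
\[
A=\sum_{t<T}\beta[t]+\frac{DL\bar R^2}2(M_*+\delta\bar n)+\frac{16D}{M_*}\sum_{n=0}^{\bar n-1}v_n^2 .
\]

We first bound $\E A$. By \eqref{eq:zeta} and $\bs b[0]=\bs0$, the quantity $v_n$ is at most the sum of $\zeta[t]$ over the slots $t\ge0$ of rounds $n-3,\dots,n$. There are at most $4D$ such slots. Thus $\E v_n^2\le256D^2L^2\beta$, that is,
\begin{equation}\label{eq:v}
16\,\E v_n^2/M_*\le\delta\beta/2 .
\end{equation}
Using $L\bar R^2\le\beta$, we obtain
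\begin{equation}\label{eq:A}
\E A\le(1+\delta)\beta T+2^{12}T_0,\qquad c\le9\sqrt{\beta T_0}.
\end{equation}

We next bound $x=(\E X^2)^{1/2}$, which is finite by \eqref{eq:zeta}. Since $\bs B[t]$ is independent of the past, $Q_t$ is a martingale. Its increments have second moment at most $2\beta x^2$, because $\E\|\bs B[t]-\bs a\|^2\le2\beta$. Doob's inequality gives $\E\max_{t\le T}|Q_t|\le2x\sqrt{2\beta T}$. Take the maximum over $n$ in \eqref{eq:sum} and use $(DL\bar R)^2\le T_0$. This yields
\[
x^2\le4\,\E A+4\big(2\sqrt{2\beta T}+c\big)x+2T_0 .
\]
Since $T_0\le T$ and $\beta\ge1$, it follows from \eqref{eq:A} that $x\le C_1\sqrt{\beta T}$ for an absolute constant $C_1$.

Finally, take expectations in \eqref{eq:sum} with $n=\bar n$:
\[
\varepsilon\sum_{t<T}\E|\bs U[t]|\le(1+\delta)\beta T+2^{12}T_0+9C_1\beta\sqrt{T_0T}.
\]
This proves \eqref{eq:finite}. A nonzero initial state adds $\frac12\|\bs U[0]\|^2$ to $A$, and adds at most $|\bs b[0]|$ to the bounds on $v_0,v_1,v_2$. The bound on $\E A$ then grows by a constant independent of $T$, so \eqref{eq:main} follows in the same way. Stability follows from Markov's inequality.
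\end{IEEEproof}

Each node originates two numbers per round for power control. They may be relayed hop by hop, at an average of at most $2|{\cal N}|/D$ numbers per link per slot. This overhead can therefore be made arbitrarily small without changing \eqref{eq:main}.

If the degrees, $\bar R$ and the second moments of the arrivals at each node are bounded, then \eqref{eq:main} is $O(L/\varepsilon)$. This order cannot be improved in general. For $L$ non-interfering links, each with arrival variance $\sigma^2$ and a peak rate that exceeds its load by $\varepsilon$, the single-server bound gives a mean backlog of at least $\sigma^2/(2\varepsilon)-\bar R/2$ per link under any policy~\cite{ES12}.

The proof also applies to any compact convex region ${\cal C}\subset[0,\bar R]^L$ whose points can be realized within a slot, which is the generality of~\cite[Theorem~4]{XY06}. One takes ${\cal Z}={\cal C}$ and $\bs\mu=\bs r(\bs z)=\bs z$. In that case the projection need not be distributed.

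\subsection{Asynchronous Operation and General Arrivals}

We now let rounds begin at random slots $0=t_0<t_1<\cdots$, and set $t_{-1}=0$. In round $n$, each link computes its weight and makes its MDB routing decisions from readings of the queues at its two ends. Each reading may come from a different slot in $[t_{n-1},t_{n+1})$. We assume that, as $T\to\infty$,
\begin{align}
&\sup_t\,\E\Big|\frac1T\sum_{s=t}^{t+T-1}\bs B[s]-\bs a\Big|\to0,\label{eq:H1}\\
&\sup_t\,\Prob\big(\text{no round begins in }[t,t+T)\big)\to0.\label{eq:H2}
\end{align}
By the mean ergodic theorem, \eqref{eq:H1} holds for all stationary ergodic arrivals with finite mean $\bs a$. Condition \eqref{eq:H2} permits rounds of unbounded length. The timing of the rounds and readings may depend on the traffic.

\begin{theorem}\label{thm:async}
Suppose that \eqref{eq:H1} and \eqref{eq:H2} hold and that $\bs a$ has a positive margin. Then the network is stable under GA, and under every other power update with properties (P1) and (P2).
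\end{theorem}

When the backlog is large, its direction changes little over many rounds, and (P2) brings the powers close to optimal for that direction. The norm $\|\bs U\|$ then decreases at a linear rate. Its increments, unlike those of $\|\bs U\|^2$, are controlled by first moments. Appendix~\ref{app:async} gives the proof.

The only facts about the physical layer used there are that $\bs r$ and $\bs\mu$ are bounded and that \eqref{eq:comp} holds. Hence the theorem contains~\cite[Theorem~4]{XY06}. In that result a round lasts one slot, (P1) is the monotonicity of the iteration, and exact convergence gives (P2) with $\eta=\alpha$.

\subsection{Exact Shannon Rates on Fixed Routes}

The high-SINR approximation can be dropped when routes are given. In this subsection $\mu_l=\log(1+SINR_l)$, and ${\cal C}$ may be empty. Type $k$ enters at one node, with arrivals $B^k[t]$ of mean $a_k$, and follows a fixed loop-free route of at most $\ell$ links. Unused links are deleted. We assume that a number $a_{\min}\in(0,1]$ with $a_k\ge a_{\min}$ for all $k$ is known. Let $f_l$ be the sum of $a_k$ over the routes through $l$.

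For $l=(i,j)$ on route $k$, let $b_l^k=(U_i^k-U_j^k)^+$, and redefine $b_l=\sum_kb_l^k$. Link $l$ offers type $k$ the rate $\mu_lb_l^k/b_l$, or zero if $b_l=0$. We run PG on these weights with two changes. The constraint $z_l\ge0$ becomes $z_l\ge\log a_{\min}$, and $r_l$ is replaced by
\[
\varphi_l=\tfrac13\log\log(1+SINR_l).
\]
By the chain rule, the gradient messages change only by a factor that each link computes from its own SINR. The concavity of $\varphi_l$ was used for utility maximization in~\cite{PDE08}. The logarithmic objective and the weighted Lyapunov function in the proof come from the study of proportional fairness~\cite{BM01,Wal15}.

\begin{theorem}\label{thm:shannon}
In this fixed-route setting, let the arrivals be i.i.d.\ over slots with finite second moments. Suppose that some feasible power vector satisfies $\log(1+SINR_l)\ge e^{\varepsilon}f_l$ for all $l$, where $\varepsilon>0$. Then, for all $D\ge1$ and $\delta\in(0,1]$,
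\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E|\bs U[t]|\le\frac\ell\varepsilon\bigg[\sum_k\frac{\E(B^k[0])^2+2\ell\bar R^2}{2a_k}+\frac{3\delta L}2\Big(\bar R+\log\frac1{a_{\min}}\Big)^2+6\delta\beta\bigg].
\]
\end{theorem}

The proof is in Appendix~\ref{app:shannon}. No condition is placed on $K$ or on the cross gains, and the bound again does not involve $D$. The policy is throughput optimal for the given routes whenever time sharing does not enlarge the Shannon rate region. We make no claim about loads that require time sharing.

\section{Comparison with Converged Updates}\label{sec:example}

Theorem~\ref{thm:backlog} compares two upper bounds. We now show that the gain over converged updates can also be seen in the actual backlog. Consider the policy that samples the queues at slot $nD$, computes the exact MDB powers during round $n$, and uses them throughout round $n+1$. This is the policy analyzed in~\cite{XY06}, with convergence time $D$, in the case where the old optimum stays in force until the new one is ready.

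Take two links with four distinct end nodes, and one traffic type destined for both receivers. Let all transmitter-to-receiver gains, noise powers and peak powers be $1$, and let $K=2e^2$. The rates are $\mu_l=(\log SINR_l)^+$, and the queues obey $U_l[t+1]=(U_l[t]-\mu_l[t])^++B_l[t]$. The arrivals are independent and equal $0$ or $1$ with equal probability. A link at full power has rate at least $2$, and no rate exceeds $3$. The load therefore has margin $3/2$. Initially, and whenever both sampled queues are empty, let both links use full power.

\begin{proposition}
In this network, the policy just described has $\liminf_T\frac1T\sum_{t<T}\E|\bs U[t]|\ge(D-1)/48$. Under PG with $\delta=1/2$, the corresponding $\limsup$ is less than $16$ for every $D$.
\end{proposition}

\begin{IEEEproof}
Here $\beta=2\log^2(1+2e^2)+\frac12<16$, so the second claim follows from \eqref{eq:main}.

For the first claim, condition on the history at the start of a round $n$. Some link $l$ uses full power in this round, since scaling up both powers increases the objective. If $U_l[nD]>D$, the backlog of $l$ summed over round $n$ is at least $\sum_{s\ge0}(D-3s)^+\ge D^2/6$.

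Otherwise, the inequality $U_l[t+1]\le\max\{U_l[t]-1,1\}$ shows that $U_l\le1$ in the last slot of the round. With probability $1/4$, that slot brings no arrival to $l$ and one arrival to the other link. The next sample then gives weight zero to $l$ and positive weight to the other link. The optimum minimizes the power of $l$, so $l$ has rate zero throughout round $n+2$. Its expected backlog summed over that round is then at least $D(D-1)/4$.

In both cases, the expected backlog summed over rounds $n$, $n+1$ and $n+2$ is at least $D(D-1)/16$. Dividing by $3D$ completes the proof.
\end{IEEEproof}

\section{Conclusion}

In high-SINR CDMA networks with current local routing information and i.i.d.\ arrivals of finite variance, one delayed gradient step every $D$ slots attains the standard backlog bound of centralized MDB up to a factor $1+\delta$. Holding the exact optimum can instead cost a backlog linear in $D$. For stability alone, a plain gradient step suffices under a law of large numbers for the traffic and a tightness condition on the rounds. Our constants are conservative, and we have not tried to optimize the transient, which grows as $D^3$ in our bound. We also leave open whether a backlog bound independent of the round lengths holds in the asynchronous setting.

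\appendices

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Let $Y=\max_{n<\bar n}|\bs w_n|$, $d_n=\|\bs z_n-\bs z_{n-1}\|$ and $\rho_n=\|\bs z^*-\bs z_n\|^2$. Define
\[
\bs y_n=3\bs g_{n-2}-2\bs g_{n-3},\qquad\bs e_n=\bs g_n+\bs g_{n-1}-2\bs g_{n-2}.
\]
Then $\bs g_n=\bs y_n+\bs e_n-\bs e_{n-1}$ and $\bs e_{-1}=\bs0$. By concavity, the left side of \eqref{eq:regret} is at most $\sum_{n=0}^{\bar n-1}\bs g_n\cdot(\bs z^*-\bs z_n)$. Summation by parts turns this into
\begin{equation}\label{eq:three}
\sum_{n=0}^{\bar n-1}\bs y_n\cdot(\bs z^*-\bs z_n)+\sum_{n=0}^{\bar n-2}\bs e_n\cdot(\bs z_{n+1}-\bs z_n)+\bs e_{\bar n-1}\cdot(\bs z^*-\bs z_{\bar n-1}).
\end{equation}
We bound the three parts in turn.

The optimality condition for the projection in \eqref{eq:PG} gives
\[
\bs y_n\cdot(\bs z^*-\bs z_n)\le M_n(\bs z_n-\bs z_{n-1})\cdot(\bs z^*-\bs z_n)=\tfrac12M_n(\rho_{n-1}-\rho_n-d_n^2).
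\]
By \eqref{eq:M}, $M_n-M_{n-1}+\delta\ge0$ and $M_{\bar n-1}\le M_*+6Y$. Since $0\le\rho_n\le\Delta^2$,
\[
\sum_{n=0}^{\bar n-1}M_n(\rho_{n-1}-\rho_n)\le M_{-1}\rho_{-1}+\sum_{n=0}^{\bar n-1}(M_n-M_{n-1}+\delta)\rho_{n-1}\le\Delta^2(M_{\bar n-1}+\delta\bar n).
\]
The first part of \eqref{eq:three} is therefore at most
\begin{equation}\label{eq:first}
\frac{\Delta^2}2(M_*+\delta\bar n)+3\Delta^2Y-\frac12\sum_{n=0}^{\bar n-1}M_nd_n^2 .
\end{equation}

For the second part, replace the weights in each gradient appearing in $\bs e_n$ by $\bs w_{n-3}$. Since $\|\nabla r_l\|\le\sqrt2$, this changes $\bs e_n$ by at most $4\sqrt2\,v_n$ in norm. The map $\nabla F_{\bs w_{n-3}}$ is Lipschitz with constant $|\bs w_{n-3}|$. Hence
\[
\|\bs e_n\|\le4\sqrt2\,v_n+|\bs w_{n-3}|(d_n+2d_{n-1}),
\]
and the arithmetic-geometric mean inequality gives
\[
\|\bs e_n\|d_{n+1}\le\frac{16v_n^2}{M_*}+\frac{M_*}2d_{n+1}^2+|\bs w_{n-3}|\Big(d_{n-1}^2+\frac12d_n^2+\frac32d_{n+1}^2\Big).
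\]
Now $|\bs w_{n-3}|\le\min\{m_{n-1},m_n,m_{n+1}\}$ and $d_{-1}=0$. After summing over $0\le n\le\bar n-2$, the coefficient of each $d_p^2$ with $0\le p<\bar n$ is at most $M_*/2+3m_p\le M_p/2$. These terms are absorbed by the last sum in \eqref{eq:first}.

The third part of \eqref{eq:three} is at most $4\sqrt2\,Y\Delta\le6\Delta^2Y$. Adding the three bounds proves \eqref{eq:regret}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:async}}\label{app:async}

Let $\varepsilon$ be the margin and let $\bar r=\sup_{l,\bs z}|r_l(\bs z)|$. Put $\alpha=\varepsilon/(2L)$, take $\eta$ from (P2), and let $n_0=\lceil2\bar r/\eta\rceil$. The letter $C$ denotes constants that depend only on the network, $\bs a$, $\varepsilon$ and $\eta$.

Call a slot $t\ge H$ \emph{good} if at least $n_0+2$ rounds begin in $[t-H,t]$ and at least one begins in $(t,t+H]$. Fix $\kappa\in(0,1)$. By \eqref{eq:H2} and a union bound over $n_0+3$ intervals, we can choose $H$ so that each $t\ge H$ is good with probability at least $1-\kappa$. Then choose $T\ge2H$ so that the supremum in \eqref{eq:H1} is at most $\kappa$ for both lengths $T$ and $T+2H$.

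Divide the slots from $H$ onward into blocks of length $T$. For a block $[\tau,\tau+T)$, put
\[
\bs u=\bs U[\tau],\qquad\bs u'=\bs U[\tau+T],\qquad\bs b=\bs b(\bs u),\qquad v=\sum_{s=\tau-H}^{\tau+T+H-1}\zeta[s]\ge1 .
\]

\emph{Service in a good slot.} Let $t$ be a good slot of the block, lying in round $n$. All readings used in rounds $n-n_0,\dots,n$ come from $[\tau-H,\tau+T+H)$. So $|\bs w_p-\bs b|\le v$ for each such round $p$. By (P1) and (P2),
\[
\gap(\bs w_p,\bs z_{p+1})\le\max\{\alpha|\bs w_p|,\ \gap(\bs w_p,\bs z_p)-\eta|\bs w_p|\}.
\]
The gap is Lipschitz in the weights with constant $2\bar r$. The same inequality therefore holds with $\bs b$ in place of $\bs w_p$, up to an additive error $Cv$. Starting from the bound $\gap(\bs b,\cdot)\le2\bar r|\bs b|$ and iterating $n_0$ times, we get
\[
\gap(\bs b,\bs z_n)\le\alpha|\bs b|+Cv .
\]
The differentials used for routing in slot $t$ differ from those of $\bs u$ by errors whose maxima over types sum, over the links, to at most $v$. Hence $\bs u\cdot\tilde{\bs R}[t]\ge\bs b\cdot\bs\mu[t]-2\bar Rv$. By (P1), $\bs b\cdot\bs\mu[t]\ge F_{\bs b}(\bs z_n)-Cv$. Together with \eqref{eq:comp} and $\alpha|\bs b|\le\varepsilon|\bs u|/2$, these bounds give
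\[
\bs u\cdot(\bs a-\tilde{\bs R}[t])\le-\tfrac\varepsilon2|\bs u|+Cv .
\]
In a slot that is not good, the left side is at most $C|\bs u|$.

\emph{Drift over a block.} Let $\vartheta$ be the fraction of slots in the block that are not good, plus $|\frac1T\sum_{t=\tau}^{\tau+T-1}\bs B[t]-\bs a|$. Then $\E\vartheta\le2\kappa$. By \eqref{eq:zeta}, the right side of \eqref{eq:drift} is at most $\bs u\cdot(\bs B[t]-\tilde{\bs R}[t])+2v^2$. Summing over the block,
\[
\tfrac12\|\bs u'\|^2-\tfrac12\|\bs u\|^2\le T|\bs u|\big(C\vartheta-\tfrac\varepsilon2\big)+CTv^2 .
\]
Now use $x-y\le(x^2-y^2)/(2y)$ for $y>0$, and $\|\bs u\|\le|\bs u|\le C\|\bs u\|$. For $\bs u\ne\bs0$ we get
\begin{equation}\label{eq:block}
\|\bs u'\|-\|\bs u\|\le CT\vartheta-\frac{\varepsilon T}2+\frac{CTv^2}{\|\bs u\|}.
\end{equation}
We also always have $\|\bs u'-\bs u\|\le v$.

\emph{Truncation.} The quantity $\zeta[t]$ is an affine function of $\bs B[t]$. Let $\bar\zeta$ be its value at $\bs a$. By the choice of $T$, $\E|v-(T+2H)\bar\zeta|\le C\kappa T$. Put $\bar v=4T\bar\zeta$. On the event $v>\bar v$ we have $v\le2|v-(T+2H)\bar\zeta|$, so
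\[
\E[v\mathbf 1\{v>\bar v\}]\le C\kappa T,\qquad\Prob(v>\bar v)\le C\kappa .
\]
Choose $\xi>\bar v$ so large that the last term of \eqref{eq:block} is at most $\varepsilon T/4$ whenever $v\le\bar v$ and $\|\bs u\|>\xi-\bar v$. Let $V(\bs u)=\max\{\|\bs u\|,\xi\}$.

Suppose $v\le\bar v$. If $\|\bs u\|\le\xi-\bar v$, then $V$ does not change over the block. Otherwise \eqref{eq:block} shows that $V$ increases by at most $CT\vartheta$, and by at most $CT\vartheta-\varepsilon T/4$ if $\|\bs u\|>\xi+\bar v$. Including the case $v>\bar v$, we conclude that
\[
V(\bs u')-V(\bs u)\le CT\vartheta+(v+\varepsilon T)\mathbf 1\{v>\bar v\}-\frac{\varepsilon T}4\mathbf 1\{\|\bs u\|>\xi+\bar v\}.
\]
Take expectations and sum over the blocks. Since $V$ is nonnegative and integrable, the long-run average of $\Prob(\|\bs u\|>\xi+\bar v)$ over blocks is at most $C\kappa$. If $\|\bs u\|\le\xi+\bar v$ and $v\le\bar v$, then $\|\bs U[t]\|\le\xi+2\bar v$ throughout the block. Hence
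\[
\limsup_{T'\to\infty}\frac1{T'}\sum_{t<T'}\Prob\big(\|\bs U[t]\|>\xi+2\bar v\big)\le C\kappa .
\]
The constant $C$ does not depend on $\kappa$, and $\kappa$ is arbitrary. The network is therefore stable.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:shannon}}\label{app:shannon}

We first check admissibility. Write $\varphi_l=\psi(r_l)/3$ with $\psi(x)=\log\log(1+e^x)$, and put $\gamma=e^x/(1+e^x)$. Then
\[
\psi'=\frac{\gamma}{\log(1+e^x)},\qquad\psi''=\psi'(1-\gamma-\psi').
\]
From $\gamma\le\log(1+e^x)\le e^x$ we get $1-\gamma\le\psi'\le1$, so $-1\le\psi''\le0$. Since
\[
3\nabla^2\varphi_l=\psi''\,\nabla r_l(\nabla r_l)'+\psi'\,\nabla^2r_l ,
\]
the function $\varphi_l$ is concave, with $\|\nabla^2\varphi_l\|\le1$ and $\|\nabla\varphi_l\|\le\sqrt2$. The new pair is thus admissible with $\Delta^2=L(\bar R+\log(1/a_{\min}))^2$. The power vector in the hypothesis corresponds to a point $\bs z^*$ of the new domain, because $e^{z_l^*}\ge SINR_l\ge f_l\ge a_{\min}$.

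Let $V(\bs u)=\sum_{i,k}(u_i^k)^2/(2a_k)$, and let $s(k)$ be the source of type $k$. The differentials $U_i^k-U_j^k$ along route $k$ add up to $U_{s(k)}^k$, and type $k$ receives no service where its differential is not positive. Hence \eqref{eq:square} gives
\[
V(\bs U[t+1])-V(\bs U[t])\le\sum_k\frac{(B^k)^2+2\ell\bar R^2}{2a_k}+\sum_k\frac{U_{s(k)}^k(B^k-a_k)}{a_k}+\sum_{l:\,b_l>0}\sum_kb_l^k\Big(1-\frac{\mu_lb_l^k}{a_kb_l}\Big),
\]
where all quantities on the right refer to slot $t$. By the Cauchy--Schwarz inequality, $\sum_k(b_l^k)^2/a_k\ge b_l^2/f_l$. In round $n$, the last sum is therefore at most
\[
\sum_lb_l\Big(1-\frac{\mu_l}{f_l}\Big)\le\sum_lb_l\log\frac{f_l}{\mu_l}\le-\varepsilon|\bs b|+3\,\bs b\cdot\big(\bs\varphi(\bs z^*)-\bs\varphi(\bs z_n)\big).
\]
Each queue of type $k$ is at most $\sum_lb_l^k$, so $|\bs U|/\ell\le|\bs b|\le|\bs U|$. Also $|\bs b[t+1]-\bs b[t]|\le2\zeta[t]$, so \eqref{eq:v} becomes $16\,\E v_n^2/M_*\le2\delta\beta$ for $n\ge3$.

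Let $T=\bar nD$, and define $X$ as in the proof of Theorem~\ref{thm:backlog}. Summing over slots and applying Theorem~\ref{thm:regret}, we find that for all $n\le\bar n$,
\[
V(\bs U[nD])+\frac\varepsilon\ell\sum_{t<nD}|\bs U[t]|\le A'+Q'_{nD}+c'X .
\]
Here $c'$ is a constant, $Q'$ is a martingale whose increments have second moment $O(\E X^2)$, and $A'\ge0$ satisfies
\[
\E A'\le T\bigg[\sum_k\frac{\E(B^k[0])^2+2\ell\bar R^2}{2a_k}+\frac32\delta\Delta^2+6\delta\beta\bigg]+O(1).
\]
The implied constants do not depend on $T$. Since $V(\bs u)$ is at least a positive multiple of $\|\bs u\|^2$, Doob's inequality gives $x^2\le O(T)+O(\sqrt T)\,x$ for $x=(\E X^2)^{1/2}$. Thus $\E X=O(\sqrt T)$. Take expectations with $n=\bar n$, divide by $T$, and let $T\to\infty$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{TE92} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Automatic Control}, vol.~37, no.~12, 1992.
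\bibitem{NMR05} M. J. Neely, E. Modiano, and C. E. Rohrs, ``Dynamic power allocation and routing for time-varying wireless networks,'' \emph{IEEE J. Selected Areas in Communications}, vol.~23, no.~1, 2005.
\bibitem{XY06} Y. Xi and E. M. Yeh, ``Throughput optimal distributed control of stochastic wireless networks,'' arXiv:cs/0609106, 2006. See also ``Throughput optimal distributed power control of stochastic wireless networks,'' \emph{IEEE/ACM Trans. Networking}, 2010.
\bibitem{Tas98} L. Tassiulas, ``Linear complexity algorithms for maximum throughput in radio networks and input queued switches,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{ESP05} A. Eryilmaz, R. Srikant, and J. R. Perkins, ``Stable scheduling policies for fading wireless channels,'' \emph{IEEE/ACM Trans. Networking}, 2005.
\bibitem{SS14} T. Suk and J. Shin, ``Scheduling using interactive optimization oracles for constrained queueing networks,'' arXiv:1407.3694.
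\bibitem{GTT06} A. Giannoulis, K. Tsoukatos, and L. Tassiulas, ``Lightweight cross-layer control algorithms for fairness and energy efficiency in CDMA ad-hoc networks,'' in \emph{Proc. WiOpt}, 2006.
\bibitem{NMR02} M. J. Neely, E. Modiano, and C. E. Rohrs, ``Tradeoffs in delay guarantees and computation complexity for $N\times N$ packet switches,'' in \emph{Proc. CISS}, 2002.
\bibitem{SK02} D. Shah and M. Kopikare, ``Delay bounds for approximate maximum weight matching algorithms for input queued switches,'' in \emph{Proc. IEEE INFOCOM}, 2002.
\bibitem{YPC08} Y. Yi, A. Prouti\`ere, and M. Chiang, ``Complexity in wireless scheduling: Impact and tradeoffs,'' in \emph{Proc. ACM MobiHoc}, 2008.
\bibitem{JM20} P. Jhunjhunwala and S. T. Maguluri, ``Low-complexity switch scheduling algorithms: Delay optimality in heavy traffic,'' arXiv:2004.12271.
\bibitem{LML12} H.-W. Lee, E. Modiano, and L. B. Le, ``Distributed throughput maximization in wireless networks via random power allocation,'' \emph{IEEE Trans. Mobile Computing}, 2012.
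\bibitem{CP13} P. Chaporkar and A. Prouti\`ere, ``Optimal distributed scheduling in wireless networks under the SINR interference model,'' arXiv:1305.0384.
\bibitem{YNW17} H. Yu, M. J. Neely, and X. Wei, ``Online convex optimization with stochastic constraints,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{SV24} A. Sinha and R. Vaze, ``Optimal algorithms for online convex optimization with adversarial constraints,'' in \emph{Proc. NeurIPS}, 2024.
\bibitem{DH24} Y. Dai and L. Huang, ``Adversarial network optimization under bandit feedback: Maximizing utility in non-stationary multi-hop networks,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2024.
\bibitem{CYL12} C.-K. Chiang et al., ``Online optimization with gradual variations,'' in \emph{Proc. COLT}, 2012.
\bibitem{RS13} A. Rakhlin and K. Sridharan, ``Online learning with predictable sequences,'' in \emph{Proc. COLT}, 2013.
\bibitem{FOC21} G. Flaspohler et al., ``Online learning with optimism and delay,'' in \emph{Proc. ICML}, 2021.
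\bibitem{YN17} H. Yu and M. J. Neely, ``A new backpressure algorithm for joint rate control and routing with vanishing utility optimality gaps and finite queue lengths,'' arXiv:1701.04519.
\bibitem{DP00} J. G. Dai and B. Prabhakar, ``The throughput of data switches with and without speedup,'' in \emph{Proc. IEEE INFOCOM}, 2000.
\bibitem{Chi05} M. Chiang, ``Balancing transport and physical layers in wireless multihop networks: Jointly optimal congestion control and power control,'' \emph{IEEE J. Selected Areas in Communications}, vol.~23, no.~1, 2005.
\bibitem{ES12} A. Eryilmaz and R. Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' arXiv:1104.0327.
\bibitem{PDE08} J. Papandriopoulos, S. Dey, and J. Evans, ``Optimal and distributed protocols for cross-layer design of physical and transport layers in MANETs,'' \emph{IEEE/ACM Trans. Networking}, 2008.
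\bibitem{BM01} T. Bonald and L. Massouli\'e, ``Impact of fairness on Internet performance,'' in \emph{Proc. ACM SIGMETRICS}, 2001.
\bibitem{Wal15} N. Walton, ``Concave switching in single-hop and multihop networks,'' \emph{Queueing Systems}, 2015.
\end{thebibliography}

\end{document}
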